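# A Short Convergence Proof for the Dual Algorithm of Local TV-Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local total variation (TV) filter of Louchet and Moisan is computed with a weighted version of Chambolle's semi-implicit dual algorithm. Their main convergence theorem says that, on any finite set of pixels and for any positive weights, the computed images tend to the minimizer if the time step does not exceed an explicit bound $\tau_{\max}$. In this paper, we give a short and elementary proof of this theorem, the critical step $\tau_{\max}$ included. We observe that a nonnegative term discarded in the classical descent estimate controls the duality gap. Once this term is kept, the proof needs no convex conjugate, no Lagrange multiplier, no extracted subsequence, and no separate treatment of the critical step. Under the same assumptions, we also obtain an $O(1/n)$ bound on the squared error of the $n$th image.

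**Key words.** total variation, image denoising, local filter, Chambolle's algorithm, duality gap

**AMS subject classifications.** 68U10, 65K10, 90C25

## 1. Introduction.

Total variation (TV) minimization, introduced in image processing by Rudin, Osher, and Fatemi [11], is a standard way to remove noise from an image while keeping its edges. Louchet and Moisan [10] turned it into a local filter. To denoise a pixel of an image $v$, they minimize on a window $\mathcal W$ around that pixel the weighted energy

$$E(u)=\sum_{x\in\mathcal W}\omega_x\,(u(x)-v(x))^2+\lambda\sum_{x\in\mathcal W}|(\nabla u)_x|. \tag{1}$$

The minimizer is computed with an adaptation of Chambolle's semi-implicit dual algorithm [4]. Their main result on this algorithm [10, section 5.2.1, Theorem 4] guarantees convergence, for a window of any shape, up to an explicit time step that depends on the weights. It extends [4, Theorem 3.1] and refines a particular case of a theorem of Almansa et al. [1].

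The proofs that we know for these results follow the plan of [4], which fills Appendices A and B of [10]. It has five stages.

- (a) The Legendre–Fenchel transform reduces the problem to a projection onto a convex set.
- (b) The Karush–Kuhn–Tucker conditions characterize this projection by a fixed point equation.
- (c) A bound on the divergence operator shows that the dual energy decreases.
- (d) The equality case in (c) is analyzed, with an additional argument at the critical time step.
- (e) A convergent subsequence is extracted. Stages (c) and (d) are applied again to its limit, and uniqueness of the projection gives the convergence of the whole sequence of images.

Chambolle's algorithm has been revisited many times: see [7] for an exposition, [6] for a study of its speed, [12] for variants with a line search, and [9] for a Hilbert space version. The projected gradient algorithm of [5] is covered by general theorems of convex optimization [2, 3, 13], but it is a different iteration from the one considered here.

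We show that stages (a), (b), (d), and (e) can be avoided. The computation in stage (c) produces a term of the form $|g|^2(1-|p|^2)$, of which the classical proof uses only the sign and the zero set. A one-line identity bounds this term from below by an increasing function of the duality gap at the same pixel. The gap must therefore tend to $0$, and completing a square shows that the error does too.

In section 2, we recall the algorithm and state the theorem. Section 3 contains the proof, which relies on no cited result, and specifies which ingredients come from earlier work. In section 4, which is not needed for the theorem, we derive a convergence rate from the same computations.

## 2. Algorithm.

**2.1. Notation.** Let $\mathcal W$ be a finite subset of $\mathbb Z^2$. An *image* is an element of $\mathbb R^{\mathcal W}$, and a *field* is an element of $(\mathbb R^2)^{\mathcal W}$. We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm of $\mathbb R^2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of images and of fields. Given positive weights $(\omega_x)_{x\in\mathcal W}$, we set

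$$(Du)(x)=\omega_xu(x),\qquad \langle u,w\rangle_\omega=\langle Du,w\rangle,\qquad \|u\|_\omega^2=\langle u,u\rangle_\omega .$$

An *edge* is a pair of horizontally or vertically adjacent pixels of $\mathcal W$. We assume that there is at least one edge; otherwise the gradient and the divergence vanish, and the algorithm returns the minimizer $v$ at once. The gradient of an image $u$ is the field

$$(\nabla u)_{i,j}=\big(u(i+1,j)-u(i,j),\ u(i,j+1)-u(i,j)\big),$$

where a difference involving a pixel outside $\mathcal W$ is replaced by $0$. The divergence of a field $q=(q^1,q^2)$ is defined by

$$\forall u\in\mathbb R^{\mathcal W},\qquad \langle \operatorname{div}q,u\rangle=-\langle q,\nabla u\rangle. \tag{2}$$

For an edge $e=\{(i,j),(i+1,j)\}$ we put $q_e=q^1_{i,j}$, and for an edge $e=\{(i,j),(i,j+1)\}$ we put $q_e=q^2_{i,j}$. Then $(\operatorname{div}q)(x)$ is a sum of terms $\pm q_e$, one for each of the at most four edges containing $x$.

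**2.2. Main result.** Let $v\in\mathbb R^{\mathcal W}$ and $\lambda>0$. The energy (1) is continuous, coercive, and strictly convex, so it has a unique minimizer $\bar u$. Given a time step $\tau>0$ and an initial field $p^0$, the algorithm computes

$$u^n=v-\frac\lambda2D^{-1}\operatorname{div}p^n,\qquad g^n=\frac{2\tau}{\lambda}\nabla u^n,\qquad p^{n+1}_x=\frac{p^n_x-g^n_x}{1+|g^n_x|}\quad(x\in\mathcal W). \tag{3}$$

Since $-g^n=\tau\nabla\big(D^{-1}\operatorname{div}p^n-\frac{v}{\lambda/2}\big)$, this is exactly the scheme (49) of [10].

**Theorem 1 (Louchet and Moisan [10, Theorem 4]).** *Let $\mathcal W\subset\mathbb Z^2$ be finite, let $(\omega_x)$ be positive weights, and set*

$$\tau_{\max}=\left[4\max_{\{x,y\}\text{ edge}}\left(\frac1{\omega_x}+\frac1{\omega_y}\right)\right]^{-1}.$$

*Assume that $0<\tau\le\tau_{\max}$ and that $|p^0_x|\le1$ for all $x\in\mathcal W$. Then, for every $v\in\mathbb R^{\mathcal W}$ and $\lambda>0$, the images $u^n$ defined by (3) converge to the minimizer $\bar u$ of (1).*

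## 3. Convergence.

**3.1. Proof of Theorem 1.** The value of $\tau_{\max}$ enters only through the following bound. For any field $q$, the Cauchy–Schwarz inequality for four terms gives

$$\|D^{-1}\operatorname{div}q\|_\omega^2\le\sum_{x\in\mathcal W}\frac4{\omega_x}\sum_{e\ni x}q_e^2=4\sum_{e=\{x,y\}}\left(\frac1{\omega_x}+\frac1{\omega_y}\right)q_e^2\le\frac{\|q\|^2}{\tau_{\max}}. \tag{4}$$

We shall prove that the *local gaps*

$$\gamma^n_x=|g^n_x|+p^n_x\cdot g^n_x$$

tend to $0$, and that they bound the error.

(i) *One pixel.* Fix $n$ and $x$, and write $p,p',g,\gamma$ for $p^n_x,p^{n+1}_x,g^n_x,\gamma^n_x$. By (3),

$$(1+|g|)^2\,(1-|p'|^2)=(1+|g|)^2-|p-g|^2=1-|p|^2+2\gamma. \tag{5}$$

If $|p|\le1$, then $0\le\gamma\le2|g|$, and (5) gives $|p'|\le1$. By induction, these inequalities hold for all $n$ and $x$. From (5) and $|g|\ge\gamma/2$ we then get

$$|g|^2(1-|p'|^2)\ \ge\ 2\gamma\left(\frac{|g|}{1+|g|}\right)^2\ \ge\ 2\gamma\left(\frac{\gamma}{2+\gamma}\right)^2=:\varphi(\gamma). \tag{6}$$

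(ii) *The gaps tend to $0$.* Let $d=p^{n+1}-p^n$. By (3), we have

$$u^{n+1}=u^n-\frac\lambda2D^{-1}\operatorname{div}d\qquad\text{and}\qquad g^n_x+d_x=-|g^n_x|\,p^{n+1}_x.$$

Expanding $\|u^{n+1}\|_\omega^2$ with (2), then using (4) and $\tau\le\tau_{\max}$, and finally (6), we obtain

$$\begin{aligned}
\frac{4\tau}{\lambda^2}\left(\|u^n\|_\omega^2-\|u^{n+1}\|_\omega^2\right)
&=-2\langle g^n,d\rangle-\tau\|D^{-1}\operatorname{div}d\|_\omega^2\\
&\ge-2\langle g^n,d\rangle-\|d\|^2=\|g^n\|^2-\|g^n+d\|^2\\
&=\sum_{x\in\mathcal W}|g^n_x|^2\left(1-|p^{n+1}_x|^2\right)\ \ge\ \sum_{x\in\mathcal W}\varphi(\gamma^n_x).
\end{aligned} \tag{7}$$

The nonnegative sequence $\|u^n\|_\omega^2$ is thus nonincreasing, so the left-hand side tends to $0$. As $\varphi$ is increasing and positive on $(0,+\infty)$, it follows that $\gamma^n_x\to0$ for every $x$.

(iii) *The gaps bound the error.* For any image $w$, (2) and (3) give $-\lambda\langle p^n,\nabla w\rangle=2\langle v-u^n,w\rangle_\omega$. Hence

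$$\begin{aligned}
E(w)-\lambda\sum_{x\in\mathcal W}\big(|(\nabla w)_x|+p^n_x\cdot(\nabla w)_x\big)
&=\|w-v\|_\omega^2+2\langle v-u^n,w\rangle_\omega\\
&=\|w-u^n\|_\omega^2+\|v\|_\omega^2-\|u^n\|_\omega^2 .
\end{aligned}$$

The sum on the left is nonnegative because $|p^n_x|\le 1$, and it equals $\frac{\lambda}{2\tau}\sum_x\gamma^n_x$ when $w=u^n$. Taking first $w=\bar u$, then $w=u^n$, and using $E(\bar u)\le E(u^n)$, we find

$$\|\bar u-u^n\|_\omega^2\ \le\ E(\bar u)-\|v\|_\omega^2+\|u^n\|_\omega^2\ \le\ \frac{\lambda^2}{2\tau}\sum_{x\in\mathcal W}\gamma^n_x. \tag{8}$$

The right-hand side tends to $0$ by (ii), so $u^n\to\bar u$. ∎

**3.2. Relation to earlier arguments.** The bound (4) is the one in [10, Appendix B]. The computation (7), apart from its last inequality, is Chambolle's descent estimate [4] in different notation. Together they form stage (c) of the introduction.

Inequality (8) is a form of the usual control of the error by the duality gap, which serves as a stopping criterion in [5, 13] and [10, section 5.2.2]. In [10], that criterion is established after the convergence theorem, by means of an optimal dual field. The version above loses a factor $2$, but it does not require the existence of such a field.

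Our contribution is the link (5)–(6) between these two estimates. The classical proof measures progress by $(1-\tau/\tau_{\max})\|d\|^2$. This quantity vanishes at the critical step, which is the reason for the additional argument in stage (d). It is then related to the minimizer through the fixed points of the scheme, which calls for stages (a), (b), and (e). By contrast, the last term of (7) survives at $\tau=\tau_{\max}$ and bounds the error directly through (8).

*Remark* 1 (conditional gradient). When $g^n_x\ne0$, the vector $p^{n+1}_x$ is a convex combination of $p^n_x$ and $-g^n_x/|g^n_x|$, and the latter minimizes $a\mapsto a\cdot g^n_x$ on the unit disc. So (3) is a Frank–Wolfe iteration [8] with one step length per pixel. The general idea of comparing the decrease of the energy with the gap is classical for such methods.

*Remark* 2 (other gradients). Steps (i)–(iii) use only the linearity of $\nabla$, the relation (2), and the inequality $\tau\|D^{-1}\operatorname{div}q\|_\omega^2\le\|q\|^2$. They apply unchanged to any linear map $\nabla:\mathbb R^{\mathcal W}\to(\mathbb R^k)^{\mathcal W}$ on a finite set $\mathcal W$, for every $\tau>0$ such that this inequality holds for all $q$.

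## 4. Convergence rate.

Since the proof above consists of explicit inequalities, it also gives the speed of convergence. Let

$$\kappa=\max_{\|q\|=1}\|D^{-1}\operatorname{div}q\|_\omega,\qquad\theta=\tau\kappa^2 .$$

By (4), we have $\theta\le\tau/\tau_{\max}$.

**Proposition 1 (rate for the last iterate).** *Under the assumptions of Theorem 1, one has $\theta<1$, even if $\tau=\tau_{\max}$, and*

$$\forall n\ge1,\qquad\|u^n-\bar u\|_\omega^2\le\frac{1}{(1-\theta)\,n}\left(\|u^0\|_\omega^2+\frac{\lambda^2|\mathcal W|}{\tau}\right), \tag{9}$$

*where $|\mathcal W|$ is the number of pixels of $\mathcal W$.*

*Proof.* (i) To prove that $\theta<1$, it suffices to check that (4) is strict for every $q\neq0$. This is clear if all the $q_e$ vanish. Otherwise, among the pixels that belong to an edge with $q_e\ne0$, choose a pixel $x=(i,j)$ with $i$ minimal. The edge $\{(i-1,j),(i,j)\}$ either does not exist or carries the value $0$. Hence

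$$(\operatorname{div}q)(x)^2\le3\sum_{e\ni x}q_e^2<4\sum_{e\ni x}q_e^2,$$

and the first inequality of (4) is strict.

(ii) Set

$$a_n=\frac{2\tau}{\lambda^2}\left(E(\bar u)-\|v\|_\omega^2+\|u^n\|_\omega^2\right),\qquad\Gamma_n=\sum_{x\in\mathcal W}\gamma^n_x .$$

By (8), $0\le a_n\le\Gamma_n$. The last two lines of (7) show that $\|d\|^2\le-2\langle g^n,d\rangle$, so the first line gives

$$a_n-a_{n+1}\ge-\langle g^n,d\rangle-\frac\theta2\|d\|^2\ge-(1-\theta)\langle g^n,d\rangle .$$

Now $d_x=-(g^n_x+|g^n_x|\,p^n_x)/(1+|g^n_x|)$ by (3). Using $|g^n_x|\ge\gamma^n_x/2$, the Cauchy–Schwarz inequality, and $\Gamma_n\ge a_n$ in turn, we get

$$-\langle g^n,d\rangle=\sum_{x\in\mathcal W}\frac{|g^n_x|\,\gamma^n_x}{1+|g^n_x|}\ge\sum_{x\in\mathcal W}\frac{(\gamma^n_x)^2}{2+\gamma^n_x}\ge\frac{\Gamma_n^2}{2|\mathcal W|+\Gamma_n}\ge\frac{a_n^2}{2|\mathcal W|+a_n}.$$

Thus $(a_n)$ is nonincreasing and satisfies

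$$a_n-a_{n+1}\ge c\,a_n^2,\qquad\text{where}\quad c=\frac{1-\theta}{2|\mathcal W|+a_0}.$$

(iii) We solve this recursion in the standard way (see, e.g., [9, Lemma 4.6]). If $a_n>0$, then for every $k<n$,

$$\frac1{a_{k+1}}-\frac1{a_k}=\frac{a_k-a_{k+1}}{a_ka_{k+1}}\ge c.$$

Summing over $k$ gives $a_n\le1/(cn)$, which also holds if $a_n=0$. Finally, $\|u^n-\bar u\|_\omega^2\le\frac{\lambda^2}{2\tau}a_n$ by (8), and $a_0\le\frac{2\tau}{\lambda^2}\|u^0\|_\omega^2$ because $E(\bar u)\le E(0)=\|v\|_\omega^2$. This proves (9). ∎

*Remark* 3 (size of the constant). For $\tau<\tau_{\max}$, one may replace $\theta$ by $\tau/\tau_{\max}$ in (9). For $\tau=\tau_{\max}$, the factor $1/(1-\theta)$ depends on the window and the weights, and it may be large. The order $1/n$ is the same as in the standard bound for the projected gradient algorithm [3].

## 5. Conclusion.

On a finite window with positive weights, and for $0<\tau\le\tau_{\max}$, the convergence of the weighted Chambolle algorithm follows from two elementary facts: each iteration lowers $\|u^n\|_\omega^2$ by at least an explicit function of the local gaps, and these gaps bound the error. This gives the theorem of Louchet and Moisan in its full generality, together with a convergence rate. In experiments, the algorithm also converges for steps up to about $2\tau_{\max}$ or more [4, 10]. The present argument, like the classical one, requires $\tau\kappa^2\le1$ and does not explain this observation.

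## REFERENCES

[1] A. Almansa, V. Caselles, G. Haro, and B. Rougé, *Restoration and zoom of irregularly sampled, blurred, and noisy images by accurate total variation minimization with local constraints*, Multiscale Model. Simul., 5 (2006), pp. 235–272.

[2] J.-F. Aujol, *Some first-order algorithms for total variation based image restoration*, J. Math. Imaging Vision, 34 (2009), pp. 307–327.

[3] A. Beck and M. Teboulle, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process., 18 (2009), pp. 2419–2434.

[4] A. Chambolle, *An algorithm for total variation minimization and applications*, J. Math. Imaging Vision, 20 (2004), pp. 89–97.

[5] A. Chambolle, *Total variation minimization and a class of binary MRF models*, in Energy Minimization Methods in Computer Vision and Pattern Recognition, Lecture Notes in Comput. Sci. 3757, Springer-Verlag, Berlin, 2005, pp. 136–152.

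[6] T. F. Chan, K. Chen, and J. L. Carter, *Iterative methods for solving the dual formulation arising from image restoration*, Electron. Trans. Numer. Anal., 26 (2007), pp. 299–311.

[7] J. Duran, B. Coll, and C. Sbert, *Chambolle's projection algorithm for total variation denoising*, Image Processing On Line, 3 (2013), pp. 311–331.

[8] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[9] S. Hilb and A. Langer, *A general decomposition method for a convex problem related to total variation minimization*, preprint, arXiv:2211.00101, 2022.

[10] C. Louchet and L. Moisan, *Total variation as a local filter*, SIAM J. Imaging Sci., 4 (2011), pp. 651–694.

[11] L. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[12] G. Yu, L. Qi, and Y. Dai, *On nonmonotone Chambolle gradient projection algorithms for total variation image restoration*, J. Math. Imaging Vision, 35 (2009), pp. 143–154.

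[13] M. Zhu, S. J. Wright, and T. F. Chan, *Duality-Based Algorithms for Total Variation Image Restoration*, UCLA CAM Report 08-33, UCLA, Los Angeles, CA, 2008.
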